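# Limits of predictor-corrector interior-point algorithms for sufficient linear complementarity problems under the best choice of the AET function

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Lower iteration bounds hold for all AET functions with bounded proportional growth rate, with bounded step lengths and no neighbourhood of the central path.
- On diagonally rescaled positive semidefinite matrices, the best achievable iteration count is determined up to logarithmic factors.
- A function tailored to the problem, and to its solution, removes the dependence on the accuracy. Functions with monotone growth rate cannot do this.

**Abstract.** Illés, Rigó and Török proposed a predictor-corrector (PC) interior-point algorithm (IPA) for $P_*(\kappa)$-linear complementarity problems (LCPs) in which the algebraically equivalent transformation (AET) function is an input. We ask how much the best input can gain. The class constants and a bound on the step lengths are fixed. Otherwise the function, the target and the step length may be chosen freely at each step, and no neighbourhood is imposed. Let $N=(1+4\kappa)n$ and $L=\log(n/\epsilon)$, where $\epsilon\le n/16$ and $L+\log N$ is at most a small multiple of $n$. We construct a centrally started $P_*(\kappa)$-LCP on which $\Omega(\min\{\sqrt N L,\,N/\log N\})$ steps are necessary. Its matrix is a row rescaling of a positive semidefinite matrix by factors in $[1,1+4\kappa]$. Conversely, every centrally started LCP with such a matrix is solved exactly in $O(N\log N)$ steps by some function of the class with absolute constants. This function depends on a solution, so the statement is one of existence. For functions with monotone growth rate, the worst case on these matrices is $\Theta(\sqrt N L)$ throughout the above range.

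*Keywords:* sufficient linear complementarity problems; predictor-corrector interior-point algorithm; algebraically equivalent transformations; lower complexity bounds.

## 1. Introduction

Linear complementarity problems (LCPs) contain linear and convex quadratic programming as special cases. The standard framework for solving them by interior-point algorithms (IPAs) is that of $P_*(\kappa)$-matrices, due to Kojima et al. [2]. The union of these classes is the class of sufficient matrices [3]. The classical iteration bound is $O((1+\kappa)\sqrt nL)$, where $L$ is the logarithm of the required reduction of the duality gap. Ma, Végh and Vladu [4] recently obtained the alternative bound $O(n^{9/8}\sqrt{1+\kappa}\,L)$. E.-Nagy and Végh [5] showed how to exploit diagonal rescalings that reduce $\kappa$.

Darvay [6] introduced the algebraically equivalent transformation (AET) technique, which assigns a search direction to a function $\varphi$. Illés, Rigó and Török [1] defined the class of AET functions with *bounded proportional growth rate* and gave a predictor-corrector (PC) IPA that takes any member of it as input. Every member receives the classical bound. Their implementation drops the neighbourhood, allows step lengths up to 3, and is much faster on their test problems. They suggest that the weak influence of $\kappa$ may come from the fact that their matrices can be scaled to positive semidefinite (PSD) ones.

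The closest lower bounds we know concern linear programming. Todd and Ye [7] proved that $\Omega(n^{1/3})$ iterations may be needed by long-step methods in a wide neighbourhood. Deza, Nematollahi and Terlaky [8] reached $\sqrt n$, up to logarithmic factors, for methods that follow the central path. Allamigeon et al. [9,10] bounded iteration counts by the number of segments needed to traverse a wide neighbourhood, which can be exponential for data of very large bit size. These bounds confine the iterates to a neighbourhood and do not involve $\kappa$.

The aim of this paper is to determine what can be gained by choosing the input function, the targets and the bounded step lengths in the best possible way. Put $N=(1+4\kappa)n$. The table gives the order of the number of steps in the worst case over the rescaled PSD problems of Definition 2.1. The lower bounds hold in the range of Theorem 4.2. The upper bounds use step lengths at most $4/3$ and functions with absolute class constants.

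| Functions | Targets | Lower bound | Upper bound |
|---|---|---|---|
| whole class | arbitrary | $\min\{\sqrt NL,\ N/\log N\}$ | $\min\{\sqrt NL,\ N\log N\}$ |
| whole class | large updates | $N/\log N$ | $N\log N$ |
| monotone growth rate | arbitrary | $\sqrt NL$ | $\sqrt NL$ |
| monotone growth rate | large updates | $NL/\log N$ | not studied |

All four functions tabulated in [1] have monotone growth rate. Hence, for $\kappa=0$, the order of the bound in [1] cannot be improved with these functions. At high accuracy it can be beaten by other members of the class. The upper bound $\sqrt NL$ is a routine weighted version of the analysis in [6], and the other bounds are our contribution.

Our example uses known ingredients. Repeated constraints add weight to the central path as in [8]. The triangular block is, up to signs, the matrix of Murty [11], and it acts by repeated reflections as in Ben-Tal and Nemirovski [12]. Section 5 uses target following in the sense of Jansen et al. [13]. The main new tool is a dissipation inequality, valid for every feasible step, that takes the place of the neighbourhood.

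Section 2 describes the admissible steps. Section 3 constructs and analyses the example. Sections 4 and 5 contain the lower and upper bounds, and Section 6 lists open questions.

## 2. Algebraically equivalent transformations and proportional steps

### 2.1. Scalable $P_*(\kappa)$-linear complementarity problems

Operations on vectors are componentwise, and $e$ is the all-ones vector. The LCP asks for
$$s=Mx+q,\qquad x,s\ge0,\qquad xs=0 .$$
A pair satisfying the first two conditions is *feasible*, and *strictly feasible* if $x,s>0$. A matrix is PSD if $x^TMx\ge0$ for all $x$. Symmetry is not required.

**Definition 2.1.** The set $\mathcal S(n,\kappa)$ consists of the LCPs of size $n$, each given with a strictly feasible start satisfying $x^0s^0=e$, for which $\operatorname{diag}(d)M$ is PSD for some $d$ with $1\le d_i\le1+4\kappa$.

Such a matrix is a $P_*(\kappa)$-matrix, because $1+4\kappa$ times the positive terms $x_i(Mx)_i$, plus the negative ones, is at least $\sum_id_ix_i(Mx)_i\ge0$. The test problems of [1] are of this type. Throughout,
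$$N=(1+4\kappa)n\ge\sum_id_i,\qquad L=\log(n/\epsilon).$$

At a strictly feasible point put $y=\sqrt{xs}$. The *step* with right-hand side $\pi\in\mathbb R^n$ is the unique solution (see [2, Lemma 4.1]) of
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=y\pi .$$
It leads to $(x^+,s^+)=(x+\Delta x,s+\Delta s)$, so the step length is absorbed in $\pi$. With $r=y(\Delta x/x-\Delta s/s)$ we have
$$x^+=\frac xy\Big(y+\frac{\pi+r}2\Big),\qquad s^+=\frac sy\Big(y+\frac{\pi-r}2\Big),\qquad x^+s^+=\Big(y+\frac\pi2\Big)^2-\frac{r^2}4. \tag{1}$$
If the new point is feasible, then
$$|r|\le2y+\pi,\qquad y^+\le y+\pi/2. \tag{2}$$
Since $4\Delta x\Delta s=\pi^2-r^2$, every step for a problem in $\mathcal S(n,\kappa)$ satisfies
$$\sum_id_ir_i^2\le\sum_id_i\pi_i^2. \tag{3}$$

A *run* is a finite sequence of steps from $(x^0,s^0)$ whose iterates are strictly feasible, except that the last one need only be feasible.

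### 2.2. Steps generated by AET functions

Let $\varphi$ be continuously differentiable on $(\xi^2,\infty)$ with $\varphi'>0$, and put
$$f(t)=\frac{\varphi(1)-\varphi(t^2)}{t\varphi'(t^2)},\qquad t>\xi .$$
By [1, Proposition 2.1], $\varphi$ has bounded proportional growth rate if there are constants $c_0\ge\frac14$ and $c_1,c_2,c>0$ such that

- **(AETa)** $c_0|1-t|\le|f(t)|\le2c_1|1-t^2|$ for $t>\xi$;
- **(AETb)** $-c_2f(t)^2/4\le1-t^2-tf(t)\le f(t)^2/4$ for $t>\xi$;
- **(AETc)** $f(t)/t\to-c$ as $t\to\infty$.

We allow any $\xi\in[0,1)$. A *corrector* with target $\mu=\nu^2>0$ and length $\alpha$ has $\pi=\alpha\nu f(y/\nu)$, and it is defined when $y/\nu>\xi e$. A *predictor* of length $\alpha$ has $\pi=-\alpha cy$. We say that $\varphi$ has *monotone growth rate* if $-f(t)/t$ is nondecreasing on $[1,\infty)$.

The lower bounds will hold for the following larger family of steps.

**Definition 2.2.** Let $\Lambda\ge1$. A step is *$\Lambda$-proportional* if, for some $\nu\ge0$,
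$$\pi_i=2\lambda_i(\nu-y_i),\qquad 0<\lambda:=\min_j\lambda_j,\qquad\lambda_i\le\Lambda\min\{1,\lambda\},$$
and $\lambda_i=\lambda_j$ whenever $y_i=y_j$. It is *monotone* if, in addition, $\pi_i/y_i\le\pi_j/y_j$ whenever $y_i\ge y_j\ge\nu$.

**Lemma 2.1.** *Predictors and correctors of length at most $\bar\alpha$ generated by a function of the class are $\Lambda$-proportional with $\Lambda=\max\{1,2c_1\}\max\{\bar\alpha,2/c_0\}$. They are monotone if the function has monotone growth rate.*

*Proof.* Write $f(t)=2\chi(t)(1-t)$, with $\chi(1)=1$. Condition (AETa) gives $\chi\ge c_0/2$ for $t\ne1$, and $\chi\le2c_1$ for $t<1$. The right inequality of (AETb) says that $(t+f(t)/2)^2\ge1$. The continuous function $t+f(t)/2$ equals 1 at $t=1$, so it is at least 1 everywhere. Hence $\chi\le1$ for $t>1$, and in particular $c_0\le2$ and $c\le2$.

A corrector has $\lambda_i=\alpha\chi(y_i/\nu)$. A predictor has $\nu=0$ and $\lambda_i=\alpha c/2$. Both claims follow. ∎

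**Example 2.1.** The functions in Table 1 of [1] give the following values.

| $\varphi(t)$ | $\chi(t)$ | $-f(t)/t$ |
|---|---|---|
| $\varphi_1=t$ | $\frac{1+t}{2t}$ | $1-t^{-2}$ |
| $\varphi_2=\sqrt t$ | $1$ | $2-2t^{-1}$ |
| $\varphi_3=t-\sqrt t$ | $\frac t{2t-1}$ | $1-\frac1{2t-1}$ |
| $\varphi_4=t^2-t+\sqrt t$ | $\frac{1+t^2+t^3}{4t^3-2t+1}$ | $\frac12-\frac12\cdot\frac{2t^{-1}-3t^{-2}+4t^{-3}}{4t-2t^{-1}+t^{-2}}$ |

The last column increases on $[1,\infty)$. For $\varphi_4$ this holds because the positive numerator of the fraction decreases and its denominator increases. The function $\chi$ lies between two positive constants on $(\xi,\infty)$ if $\xi=0$ for $\varphi_2$ and $\varphi_4$, if $\xi>0$ for $\varphi_1$, and if $\xi>\frac12$ for $\varphi_3$.

Finally, fix $\theta\in(0,1)$. A run uses *large updates* if all its steps, with at most one exception, satisfy $\nu^2\le(1-\theta)x^Ts/n$. Here $x^Ts$ may be evaluated at the current or at the preceding iterate. The implemented Algorithm 5.1 of [1] uses large updates.

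## 3. A family of hard linear complementarity problems

### 3.1. The construction

Fix integers $m\ge2$, $J\ge1$ and $h\ge1$, and put
$$k=4J+2\lceil4\log_2m\rceil+3,\qquad \ell_1=m2^J,\qquad\ell_2=\tfrac34\ell_1,\qquad\ell_{j+2}=\tfrac12\ell_j .$$
Then $\ell_{j+1}/\ell_j\in\{\frac23,\frac34\}$ and $\ell_k<2^{-J}m^{-3}$.

The problem $\mathrm P(m,J,h)$ has $h$ *clock* pairs $(x_{0i},s_{0i})$ and $k$ *folding* pairs $(x_j,s_j)$. With the abbreviations
$$\tau=\frac1h\sum_ix_{0i},\qquad\sigma_0=m\tau,\qquad\sigma_j=x_j+s_j,$$
its equations are
$$s_{0i}=x_{0i}\quad(1\le i\le h),\qquad x_j-s_j=\sigma_{j-1}-\ell_j\quad(1\le j\le k). \tag{4}$$
Successive elimination writes (4) as $s=Mx+q$, with rational data and a unit lower triangular $M$. The start has $x_{0i}=1$, and its folding pairs are determined recursively by (4) and $x_js_j=1$.

**Lemma 3.1.** *If $m^2\le4(1+4\kappa)h$, then $\mathrm P(m,J,h)\in\mathcal S(h+k,\kappa)$.*

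*Proof.* Take $d=1+4\kappa$ on the clock pairs and $d=1$ on the folding pairs. If $\Delta s=M\Delta x$, then $4\Delta x_j\Delta s_j=(\Delta\sigma_j)^2-(\Delta\sigma_{j-1})^2$. By telescoping and the Cauchy–Schwarz inequality,
$$\Delta x^T\operatorname{diag}(d)\Delta s\ge(1+4\kappa)h(\Delta\tau)^2-\tfrac14m^2(\Delta\tau)^2\ge0.\qquad∎$$

### 3.2. Technical lemmas

At a strictly feasible point define
$$\gamma_j=\frac{x_j-s_j}{\sigma_j},\qquad\beta_j=\frac{2y_j}{\sigma_j},\qquad\text{so that}\quad\gamma_j^2+\beta_j^2=1 .$$
From (1) and (4), every step satisfies $\beta_j\Delta\sigma_{j-1}=\gamma_j\pi_j+r_j$ and $\beta_j\Delta\sigma_j=\pi_j+\gamma_jr_j$. Therefore
$$\beta_j|\Delta\sigma_{j-1}|\le|\pi_j|+|r_j|,\qquad\Delta\sigma_{j-1}=\gamma_j\Delta\sigma_j+\beta_jr_j. \tag{5}$$

By (1), the quantity $r_j^2/4$ is a loss in the product $x_js_j$. The first lemma says that the clock cannot move without such losses, unless $\pi$ is large on the folding pairs.

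**Lemma 3.2 (dissipation).** *Let $\sigma_0\le2\ell_1$ and $3\le l\le k$. For every step to a feasible point there is $l'\le l$ with $\sum_{j\le l'}\beta_j^2\le2$ and*
$$|\Delta\sigma_0|\le8E+2\ell_l,\qquad\text{where }E=\sum_{j\le l'}\beta_j(|\pi_j|+|r_j|).$$

*Proof.* The second relation in (5) gives
$$|\Delta\sigma_0|\le|\Delta\sigma_{j-1}|+\sum_{i<j}\beta_i|r_i|. \tag{6}$$

Suppose first that some $l'\le l$ has $S:=\sum_{j\le l'}\beta_j^2\ge(5/13)^2$. Take the smallest such $l'$, so that $S\le2$. By (5) and (6), for $j\le l'$,
$$\beta_j^2(|\Delta\sigma_0|-E)\le\beta_j(|\pi_j|+|r_j|).$$
Summation gives $|\Delta\sigma_0|\le(1+1/S)E\le8E$.

Otherwise take $l'=l$. Then $|\gamma_j|>12/13$ for all $j\le l$. If $\sigma_{j-1}\le2\ell_j$, then
$$\sigma_j=|\sigma_{j-1}-\ell_j|/|\gamma_j|\le\tfrac{13}{12}\ell_j\le2\ell_{j+1}.$$
By induction, $\sigma_j\le\frac{13}{12}\ell_j$ for all $1\le j\le l$. If $\gamma_{l-1}>0$, then
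$$\sigma_{l-1}\le\tfrac{13}{12}\big(\tfrac{13}{12}-\tfrac23\big)\ell_{l-2}<\tfrac12\ell_{l-2}=\ell_l,$$
so $\gamma_l<0$. In either case some $j\in\{l-1,l\}$ has $\gamma_j<0$.

For this $j$, feasibility of the new point gives $\Delta\sigma_{j-1}\ge-\sigma_{j-1}\ge-\ell_j$ and $\Delta\sigma_j\ge-\sigma_j$. The latter inequality and (5) yield
$$\Delta\sigma_{j-1}\le|\gamma_j|\sigma_j+\beta_j|r_j|\le\ell_j+\beta_j|r_j|.$$
Now (6) gives $|\Delta\sigma_0|\le E+\ell_j\le E+2\ell_l$. ∎

The next lemma shows that the pairs with large $\ell_j$ contribute little to $E$.

**Lemma 3.3.** *Let $y_j\le Y$ for all folding pairs, and let $\ell_l\ge72Y$. Then*
$$\sum_{j\le l}\beta_j\le2\qquad\text{and}\qquad\sigma_i+\sigma_j\ge\ell_j/4\quad(0\le i<j\le l).$$

*Proof.* We have $\sigma_j=|\sigma_{j-1}-\ell_j|+\zeta_j$, where $\zeta_j=2\min\{x_j,s_j\}\le2Y\beta_j$. We use induction on $l$. Since $\beta_l\le1$, the induction hypothesis gives
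$$\sum_{j\le l}\zeta_j\le6Y\le\ell_l/12 .$$

Fix $i$, and define $\bar\sigma_i=0$ and $\bar\sigma_j=|\bar\sigma_{j-1}-\ell_j|$ for $j>i$. Then $\bar\sigma_{i+1}=\ell_{i+1}$. Using $\ell_{j-1}=2\ell_{j+1}$, we get $\bar\sigma_j=\ell_{j-1}-\ell_j\ge\ell_j/3$ for all $j\ge i+2$. The absolute value is 1-Lipschitz, so
$$\sigma_j\ge\ell_j/3-\sigma_i-\ell_l/12\qquad(i<j\le l).$$
This proves the second claim.

Consequently, at most one of $\sigma_1,\dots,\sigma_j$ is smaller than $\ell_j/8$. Hence, for $0\le p\le l-2$, the $(p+2)$-th smallest of $\sigma_1,\dots,\sigma_l$ is at least $\ell_{l-p}/8\ge(4/3)^p\ell_l/8$. Since $\beta_j\le\min\{1,2Y/\sigma_j\}$, we obtain $\sum_{j\le l}\beta_j\le1+64Y/\ell_l\le2$. ∎

### 3.3. Analysis of the proportional steps

Consider a run of $\Lambda$-proportional steps. In this subsection and in Section 4, $C$ denotes positive constants that may change from line to line. They depend only on $\Lambda$, and also on $\theta$ when large updates are considered. We assume that $m$ is sufficiently large in terms of these parameters.

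The clock pairs remain equal along the run, with $x_{0i}=s_{0i}=\tau$. They share a coefficient $\lambda_0$, and $\Delta\tau=\lambda_0(\nu-\tau)$. Put
$$\eta=\Delta\tau/\tau,\qquad\rho_j=y_j/\tau,\qquad R=2\Lambda+2 .$$
Eliminating $\nu$ gives
$$\frac{\pi_j}{2\tau}=\lambda_j(1-\rho_j)+\frac{\lambda_j}{\lambda_0}\eta. \tag{7}$$

Call a strictly feasible iterate *regular* if $2^{-J}\le\tau\le2^J$ and $\rho_j\le R$ for all $j$. The start is regular. At a regular iterate we have $\sigma_0\le\ell_1$, $\ell_3\ge m\tau/2$ and $\ell_k<\tau/m^3$. Moreover, (7) and (2) give
$$|\pi_j|\le C\tau(\lambda+|\eta|),\qquad|r_j|\le2R\tau+|\pi_j|. \tag{8}$$

**Lemma 3.4.** *Every step from a regular iterate has $|\eta|\le C/m$.*

*Proof.* Let $l$ be the last index with $\ell_l\ge72R\tau$. Then $3\le l<k$ and $\ell_l\le108R\tau$. Apply Lemma 3.2, Lemma 3.3 with $Y=R\tau$, and (8), and recall that $\lambda\le\Lambda$. We get $m|\eta|\le C(1+|\eta|)$, which proves the claim for large $m$. ∎

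The following lemma shows that a run with little total step length must move the clock much more slowly than this.

**Lemma 3.5.** *Let $I$ be a set of consecutive steps, each from a regular iterate, and put $H=\sum_I|\eta|$. If $1+\sum_I\lambda\le C_0H$, then*
$$|I|\ge\frac{m^2H}{C'\log m},$$
*where $C'$ depends only on $\Lambda$ and $C_0$.*

*Proof.* Consider one step of $I$, and let $W=\{j:\ \tau/m^3\le\ell_j\le m^3\tau\}$. Apply Lemma 3.2 with $l$ equal to the last index of $W$. Then $\ell_l\le\frac32\tau/m^3$.

If $\ell_j>m^3\tau$, Lemma 3.3 gives $\sigma_j\ge\ell_j/4-m\tau\ge\ell_j/8$, and so $\beta_j\le16R\tau/\ell_j$. By (8), these indices together contribute at most $C\tau/m^3$ to $E$. The Cauchy–Schwarz inequality for the remaining indices gives
$$m^2\eta^2\le\frac C{\tau^2}\sum_{j\in W}(r_j^2+\pi_j^2)+\frac C{m^6}. \tag{9}$$

Define
$$\omega_j=\min\Big\{1,\frac{m^3\ell_j}\tau,\frac{m^3\tau}{\ell_j}\Big\},\qquad\Phi=\sum_{j=1}^k\omega_j\rho_j^2 .$$
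We have $\omega_j=1$ on $W$ and $\sum_j\omega_j\le C\log m$. Thus $\Phi\ge0$ always, and $\Phi\le C\log m$ at regular iterates.

In one step, $\omega_j/\tau^2$ grows by a factor of at most $1+C|\eta|$. By (1) and (8),
$$(y_j^+)^2\le y_j^2+C\tau^2(\lambda+|\eta|)-r_j^2/4 .$$
Hence
$$\frac1{4\tau^2}\sum_{j\in W}r_j^2\le\Phi-\Phi^++C(\lambda+|\eta|)\log m .$$
By (8) we also have $\tau^{-2}\sum_{j\in W}\pi_j^2\le C(\lambda+|\eta|)\log m$. Insert both bounds in (9) and sum over $I$. The terms with $\Phi$ telescope, and we obtain
$$\frac{m^2H^2}{|I|}\le m^2\sum_I\eta^2\le C\Big(1+\sum_I\lambda+H\Big)\log m+\frac{C|I|}{m^6}.$$
One of the two terms on the right is at least half of the left-hand side. If it is the first, the claim follows from the hypothesis. If it is the second, then $|I|\ge m^4H/C$, which also suffices. ∎

It remains to control the ratios $\rho_j$.

**Lemma 3.6.** *For every step from a regular iterate, the following hold.*

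*(a) If $\rho_j\le2\Lambda$, then $\rho_j^+\le2\Lambda+1$.*

*(b) If $\rho_j\ge2\Lambda$, then $\rho_j^+\le\rho_j-\lambda+C|\eta|$.*

*(c) If $\rho_j\ge2\Lambda$ and the step is monotone, then $\rho_j^+\le\rho_j$.*

*Proof.* By (2) and (7),
$$(1+\eta)\rho_j^+\le\rho_j+\lambda_j(1-\rho_j)+\Lambda|\eta| .$$
If $\rho_j\le1$, the right-hand side is at most $\Lambda(1+|\eta|)$, so $\rho_j^+\le2\Lambda$ by Lemma 3.4. If $\rho_j\ge1$, then $\rho_j^+\le C$, and therefore $\rho_j^+\le\rho_j-\lambda(\rho_j-1)+C|\eta|$. This proves (a) and (b).

For (c), suppose first that $\nu\le\tau$. Monotonicity and (2) give $y_j^+/y_j\le1+\pi_j/(2y_j)\le\tau^+/\tau$. If $\nu>\tau$, then $\Delta\tau>0$ and
$$y_j^+\le y_j+\lambda_j(\nu-\tau)\le y_j+\Lambda\Delta\tau\le\rho_j\tau^+.\qquad∎$$

## 4. Lower complexity bounds

We first bound the number of steps needed to reduce the clock.

**Proposition 4.1.** *Let $m\ge C$, and consider a run of $T$ $\Lambda$-proportional steps for $\mathrm P(m,J,h)$ that ends with $\tau<2^{-J}$.*

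*(i) We have $CT\ge\min\{mJ,\ m^2/\log m\}$.*

*(ii) If all steps are monotone, then $CT\ge mJ$.*

*(iii) If the run uses large updates and $k\le h/C$, then $CT\ge m^2/\log m$. If, moreover, all steps are monotone, then $CT\ge m^2J/\log m$.*

*Proof.* Let $T_1\le T$ be the index of the first iterate at which $\tau\notin[2^{-J},2^J]$ or some $\rho_j>R$. All earlier iterates are regular.

*Case 1: some $\rho_j>R$ at iterate $T_1$.* Let $T_0<T_1$ be the last index with $\rho_j\le2\Lambda$. By Lemma 3.6(a), $\rho_j\le R-1$ at iterate $T_0+1$. Let $I$ consist of the steps from iterate $T_0+1$ to iterate $T_1$.

By Lemma 3.6(c), this case is impossible when all steps are monotone. In general, summing Lemma 3.6(b) over $I$ gives $1+\sum_I\lambda\le CH$. In particular $H\ge1/C$, and Lemma 3.5 yields $CT\ge m^2/\log m$.

*Case 2: $\tau\notin[2^{-J},2^J]$ at iterate $T_1$.* Let $I$ consist of the first $T_1$ steps. Since $|\log(1+\eta)|\le2|\eta|$, we have $H\ge\frac12J\log2$. Lemma 3.4 gives $CT\ge mJ$. This completes the proof of (i) and (ii).

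Assume now the hypotheses of (iii), still in Case 2. At a regular iterate the average product is at most $(1+R^2k/h)\tau^2$. Consecutive values of $\tau$ differ by a factor $1+O(1/m)$. For small $k/h$ and large $m$, all steps of $I$ except at most one therefore have $\nu\le(1-\theta/4)\tau$. For these steps $|\eta|\ge\lambda\theta/4$. Thus
$$1+\sum_I\lambda\le1+\Lambda+4H/\theta\le CH,$$
and Lemma 3.5 gives $CT\ge m^2J/\log m$. Together with Case 1, this proves (iii). ∎

We can now state the lower bounds. By Lemma 2.1, they apply to predictors and correctors taken in any order. The function, the target and the step length may change at every step and may depend on the problem in any way, provided that $c_0$, $c_1$ and $\bar\alpha$ stay fixed.

**Theorem 4.2.** *For every $\Lambda\ge1$ and $\theta\in(0,1)$ there is a constant $C$ with the following property. Let $\kappa\ge0$, $0<\epsilon\le n/16$ and $L+\log N\le n/C$. Then $\mathcal S(n,\kappa)$ contains a problem on which every run of $T$ $\Lambda$-proportional steps ending with $x^Ts\le\epsilon$ satisfies:*

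*(i) $CT\ge\min\{\sqrt NL,\ N/\log N\}$;*

*(ii) $CT\ge\sqrt NL$, if the steps are monotone;*

*(iii) $CT\ge N/\log N$, if the run uses large updates;*

*(iv) $CT\ge NL/\log N$, if the steps are monotone and the run uses large updates.*

*Proof.* Take
$$m=\lfloor\sqrt N\rfloor,\qquad J=\big\lfloor\tfrac12\log_2(n/\epsilon)\big\rfloor-1,\qquad h=n-k .$$
Then $J\ge1$, $J$ has order $L$, and $k=O(L+\log N)$. For large $C$, the hypothesis makes $m$ as large and $k/h$ as small as Proposition 4.1 requires. In particular $h\ge n/2$, so Lemma 3.1 applies.

Since $x^Ts\ge h\tau^2$, the last iterate satisfies $\tau^2\le2\epsilon/n<2^{-2J}$. The result follows from Proposition 4.1. ∎

The substitution $(x,s)\mapsto(x/x^0,s/s^0)$ preserves all steps and membership in $\mathcal S(n,\kappa)$. So the example can be normalised to $x^0=s^0=e$ and $q=e-Me$, like the test problems of [1].

**Example 4.1.** Algorithm 5.1 of [1], with $\varphi_2$ or $\varphi_4$, takes monotone proportional steps and uses large updates. By (iv), it needs $\Omega((1+\kappa)nL/\log N)$ iterations on our example. This remains true if its ratio test is replaced by any other rule with step lengths at most 3. For fixed $\kappa$, the bound exceeds the upper bound proved in [1] for the theoretical algorithm by a factor of order $\sqrt n/\log n$.

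**Example 4.2.** Take $h=1$ and $m=\lfloor2\sqrt{1+4\kappa}\rfloor$, with $\kappa$ large. For $D=\operatorname{diag}(1+4\kappa,1,\dots,1)$, the matrix $A=D^{1/2}MD^{-1/2}$ is PSD, and $M=D^{-1/2}AD^{1/2}$. This is the one-index scaling used to generate the test matrices of [1], with the left and right factors interchanged. The problem has size $O(J+\log\kappa)$. By Proposition 4.1(ii), monotone steps need $\Omega(\sqrt\kappa\,J)$ iterations to bring the gap below $4^{-J}$. Scalability to a PSD matrix therefore does not by itself make $\kappa$ harmless.

## 5. Upper complexity bounds

### 5.1. The square root function

The following proposition is the analysis of Darvay [6], carried out in the norm $\|z\|_d^2=\sum_id_iz_i^2$. We include it to show that Theorem 4.2(ii) is tight.

**Proposition 5.1.** *For every problem in $\mathcal S(n,\kappa)$ and every $\epsilon<n$, a run of $\lceil3\sqrt NL\rceil$ full correctors with $\varphi(t)=\sqrt t$ reaches $x^Ts\le\epsilon$.*

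*Proof.* Start with $\nu=1$, and multiply $\nu$ by $1-1/(6\sqrt N)$ before each step. If $\|e-y/\nu\|_d\le\frac14$ before the update, then this norm is at most $(\frac14+\frac16)/\frac56=\frac12$ after it.

The corrector has $\pi=2(\nu e-y)$. By (3), $\|r\|_\infty\le\|r\|_d\le\nu$. By (1), the new point is strictly feasible and $x^+s^+=\nu^2e-r^2/4$. Hence $\|e-y^+/\nu\|_d\le\|r^2\|_d/(4\nu^2)\le\frac14$, and the new gap is at most $n\nu^2$. The bound follows. ∎

### 5.2. A function tailored to the problem

Fix a problem in $\mathcal S(n,\kappa)$, and write
$$z=(x,s),\qquad w=xs,\qquad g=\frac\pi y=\frac{\Delta x}x+\frac{\Delta s}s,\qquad b=\frac ry .$$
At a given point, $b$ is a linear function of $g$. With $\Gamma(w)=\sum_id_iw_i/\min_iw_i$, relations (1) and (3) give
$$\frac{x^+}x=e+\frac{g+b}2,\quad\frac{s^+}s=e+\frac{g-b}2,\quad\frac{w^+}w=e+g+\frac{g^2-b^2}4,\quad\|b\|_\infty^2\le\Gamma(w)\|g\|_\infty^2. \tag{10}$$

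Let $\mathcal V(w)$ be the space of vectors $g$ with $g_i=g_j$ whenever $w_i=w_j$. Call a step *free* if $g\in\mathcal V(w)$ and, for some $\alpha\in(0,\frac43]$,
$$\tfrac12\alpha\le-g_i\le\tfrac32\alpha\qquad\text{for all }i .$$
The first lemma shows that a single input function can encode any run of free steps.

**Lemma 5.2.** *Every run of free steps is a run of correctors of length at most $4/3$ for a single function $\varphi$ of the class, with $\xi=0$, $c_0=\frac12$, $c_1=1$, $c_2=32$ and $c=2$. The targets can be taken arbitrarily small.*

*Proof.* Choose the targets $\nu^2$ one after another, so small that all components of $v=y/\nu$ exceed 4 and exceed all components from earlier steps. At these finitely many points prescribe
$$\chi(v_i)=\frac{-g_i}{2\alpha(1-1/v_i)}\in\big[\tfrac14,1\big].$$
This is consistent because $g\in\mathcal V(w)$. Extend $\chi$ to a continuous function $(0,\infty)\to[\frac14,1]$ that equals 1 on $(0,2]$ and for all large arguments. Define
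$$G(t)=(t-1)\exp\int_1^t\frac{1/\chi(u)-1}{u-1}\,du,\qquad\varphi(t)=1+G(\sqrt t).$$
Then $G'$ is continuous and positive, and $f=-2G/G'=2\chi(t)(1-t)$. The corrector of length $\alpha$ has $\pi/y=\alpha f(v)/v=g$, as required.

Conditions (AETa) and (AETc) are immediate. The right inequality of (AETb) holds because $t+f/2=1+(1-\chi)(t-1)\ge1$. For the left one, note that
$$1-t^2-tf=(t-1)^2-2(1-\chi)t(t-1).$$
This is nonnegative for $t\le2$. For $t>2$ it is at least $-2(t-1)^2\ge-8f^2$. ∎

An AET function cannot distinguish coordinates with equal products. The next lemma shows that the ties which cannot be broken are harmless.

**Lemma 5.3.** *At most $n-1$ free steps lead to a strictly feasible point $z$ with $0.9e\le w\le1.1e$ and the following property. Put $\mathcal V=\mathcal V(w)$. There is an affine subspace $\mathcal A\ni z$ of $\{s=Mx+q\}$ such that, for all $z',z''\in\mathcal A$ with $z'>0$:*

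*(a) $x's'\in\mathcal V$ and $x''/x'+s''/s'\in\mathcal V$;*

*(b) every step from $z'$ with $g\in\mathcal V$ ends in $\mathcal A$.*

*Proof.* Suppose that $w_i=w_j$ at the current point and that the quadratic form $b_i^2-b_j^2$ is not identically zero on $\mathcal V(w)$. By (10), an arbitrarily short free step then separates $w_i$ from $w_j$ and keeps distinct products distinct. This can happen at most $n-1$ times.

At the resulting point $z$, for every tie $w_i=w_j$, the linear forms $b_i$ and $b_j$ on $\mathcal V$ are equal or opposite. Let $\mathcal A$ consist of the endpoints, feasible or not, of all steps from $z$ with $g\in\mathcal V$. By (10), for every tie, the pair $(x_i'/x_i,\,s_i'/s_i)$ either equals $(x_j'/x_j,\,s_j'/s_j)$ throughout $\mathcal A$, or equals its reversal throughout $\mathcal A$. This gives (a).

The direction space of $\mathcal A$ has dimension $\dim\mathcal V$. The map $(\Delta x,\Delta s)\mapsto\Delta x/x'+\Delta s/s'$ sends it into $\mathcal V$ by (a), and it is injective by the uniqueness of steps. Hence it is onto, which is (b). ∎

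From now on $z$, $w$, $\mathcal V$ and $\mathcal A$ are those of Lemma 5.3. Free steps can steer the products to a prescribed vector.

**Lemma 5.4.** *Let $B>0$, and let $\hat w\in\mathcal V$ be positive with $0.9B\le\log(w_i/\hat w_i)\le1.1B$ for all $i$. Let $\bar\Gamma\ge\max\{\Gamma(w),\Gamma(\hat w)\}$. Then $T=\lceil100B\bar\Gamma\rceil$ free steps lead from $z$ to a strictly feasible $z'\in\mathcal A$ with*
$$\mathcal V(w')=\mathcal V\qquad\text{and}\qquad\|w'/\hat w-e\|_\infty\le\frac1{1000\bar\Gamma}.$$

*Proof.* Put $\delta=B/T\le1/(100\bar\Gamma)$ and $w^{(p)}=w^{1-p/T}\hat w^{p/T}\in\mathcal V$. Hölder's inequality gives $\Gamma(w^{(p)})\le\bar\Gamma$. The components of $w^{(p+1)}/w^{(p)}$ lie in $[1-1.2\delta,\,1-0.8\delta]$.

Suppose that after $p$ steps we are at a strictly feasible $z'\in\mathcal A$ with $\mathcal V(w')=\mathcal V$ and $\|w'/w^{(p)}-e\|_\infty\le\delta/10$. This holds for $p=0$. The vector $w^{(p+1)}/w'-e\in\mathcal V$ has components in $[-1.3\delta,-0.7\delta]$.

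Choose $g\in\mathcal V$ within $\delta/100$ of this vector in the maximum norm, so that distinct products remain distinct. This is possible because, for $w_i'\ne w_j'$, the difference of the new products is a polynomial in $g$ that is nonzero at $g=0$. The step is free with $\alpha=\delta$, and it ends in $\mathcal A$.

Since $\Gamma(w')\le2\bar\Gamma$, relation (10) bounds both $\|g\|_\infty^2$ and $\|b\|_\infty^2$ by $4.5\bar\Gamma\delta^2\le\delta/20$. So the new point is strictly feasible. Its products differ from $w^{(p+1)}$ by at most
$$\Big(\frac\delta{80}+\frac\delta{100}\Big)w'\le\frac\delta{10}\,w^{(p+1)} .$$
This completes the induction. ∎

We are ready to prove the upper bound that does not depend on the accuracy.

**Theorem 5.5.** *For every problem in $\mathcal S(n,\kappa)$ there is a function $\varphi$ with bounded proportional growth rate, having the absolute constants of Lemma 5.2, for which a run of $O(N\log2N)$ correctors of length at most $4/3$ ends at an exact solution. The run can be chosen to use large updates for any given $\theta$.*

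*Proof.* By Lemma 5.2, it suffices to find such a run of free steps. Begin with the steps of Lemma 5.3, after which $\Gamma(w)\le2N$. We use repeatedly that any two feasible points satisfy
$$\sum_id_i(x_i'-x_i'')(s_i'-s_i'')\ge0. \tag{11}$$

*A solution in $\mathcal A$.* For $B>0$, Lemma 5.4 with $\hat w=\exp(-B)w$ and $\bar\Gamma=2N$ provides a point $z^B\in\mathcal A$. By (11), applied to $z^B$ and $z$, these points are bounded. A limit point $z^*$ for $B\to\infty$ lies in $\mathcal A$ and solves the LCP.

*The target.* Fix $B=10\log(200N)$ and put $\bar z=z^B$, so that $\Gamma(\bar w)\le3N$. The point $\bar z$ is auxiliary and is not visited by the run. Let $u=x^*/\bar x+s^*/\bar s\ge0$. By (11),
$$\sum_id_i\bar w_iu_i\le\sum_id_i\bar w_i,$$
and hence $u_i\le3N$.

The point $\hat z=0.1\bar z+0.9z^*\in\mathcal A$ has products $\hat w=\bar w\,(0.01e+0.09u)\in\mathcal V$. Therefore
$$\Gamma(\hat w)\le30N,\qquad|\log(w_i/\hat w_i)-B|\le\log(200N)=0.1B .$$
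Apply Lemma 5.4 with $\bar\Gamma=30N$. It leads from $z$, in $O(N\log2N)$ free steps, to a point $z'$ whose products approximate $\hat w$.

*The point $z'$ is close to $\hat z$.* Put $a=x'/\hat x$ and $a'=s'/\hat s$. We have the identity
$$(a_i-1)(a_i'-1)=\Big(\sqrt{a_ia_i'}-1\Big)^2-\Big(\sqrt{a_i}-\sqrt{a_i'}\Big)^2 .$$
Together with (11), it gives
$$\Big(\sqrt{a_i}-\sqrt{a_i'}\Big)^2\le\bar\Gamma\,\|w'/\hat w-e\|_\infty^2\le10^{-6}.$$
Since $a_ia_i'\ge0.999$, both $a_i$ and $a_i'$ are at least $5/6$.

*The last step.* We have $z^*\le\frac{10}9\hat z\le\frac43z'$. As $x^*s^*=0$, all components of
$$g=x^*/x'+s^*/s'-2e$$
lie in $[-2,-\frac23]$. By Lemma 5.3(a), $g\in\mathcal V=\mathcal V(w')$. So the step with this $g$ is free with $\alpha=\frac43$. By uniqueness, this step is $z^*-z'$. ∎

Theorem 4.2(ii), with $L$ a small multiple of $n$, and Theorem 5.5 separate two parts of the class.

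**Corollary 5.6.** *Fix the class constants $c_0\le\frac12$ and $c_1\ge1$, and a step length bound $\bar\alpha\ge\frac43$. For every sufficiently large $n$ there are a problem in $\mathcal S(n,0)$ and an accuracy with $L=\Theta(n)$ such that functions with monotone growth rate need $\Omega(n^{3/2})$ steps, while one function of the class reaches an exact solution in $O(n\log n)$ steps.*

## 6. Conclusions and further research

We studied the best possible use of AET functions with bounded proportional growth rate, with fixed class constants and bounded step lengths. On $\mathcal S(n,\kappa)$, in the range of Theorem 4.2, the worst-case number of steps is $\Theta(\sqrt NL)$ as long as $L\le\sqrt N/\log N$. No choice of function improves this order, even without a neighbourhood. For larger $L$, the count for the whole class stays between $\Omega(N/\log N)$ and $O(N\log N)$, while for functions with monotone growth rate it remains $\Theta(\sqrt NL)$.

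The function in Theorem 5.5 is built from a solution, so that theorem does not give an algorithm. It shows that the conditions defining the class cannot yield a substantially stronger lower bound on these problems. It would be interesting to know whether a comparably effective function can be found efficiently, and to close the logarithmic gap.

The lower bounds do not cover unbounded step lengths, second-order correctors, or the direction of $\varphi(t)=t$ without a restriction $y/\nu>\xi e$ for some fixed $\xi>0$. They do hold for general $P_*(\kappa)$-LCPs, but our matching upper bounds are proved only for rescaled PSD matrices. The best-input complexity for matrices that admit no such rescaling is not determined here.
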